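# Taylor Approximations for Temporal Difference Learning: Stability and Oscillation in Rectifier Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy temporal difference (TD) learning converges with linear function approximation and can diverge with nonlinear approximation. Brandfonbrener and Bruna (2020) showed that homogeneous approximators, such as rectifier nets, keep returning to a fixed ball under the expected TD dynamics. They asked whether the values eventually stay there, or even converge. This paper answers both questions negatively. A single rectifier can oscillate forever, with an amplitude exponential in the number of states, and a smooth homogeneous approximator can be unbounded. The main result is that rectifier nets with one hidden layer nevertheless cannot diverge. Their values are bounded for every width, every initialization and every finite ergodic chain, with both layers trained and no projection or regularization. The proof treats activation configurations as adversarial and applies the *neural Taylor approximation* to remove one neuron at a time.

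## 1. Introduction

Temporal difference learning is the standard way to train a value network. It is not gradient descent on any loss, so there is no obvious quantity that it decreases. Tsitsiklis & Van Roy (1997) proved that on-policy TD converges for linear approximators, and exhibited a spiral-shaped approximator on which it diverges. However, ***a rectifier net is neither linear nor a spiral***, and neither result says whether its values stay bounded.

Brandfonbrener & Bruna (2020) bounded the *liminf* of the values of any homogeneous approximator. They left open whether the bound holds for the limsup, and whether the limit exists. The distinction matters, since a bound on the liminf permits excursions of ever-increasing size.

Our main contribution, Theorem 2, is a bound valid at all times for rectifier nets with one hidden layer. The starting point is an idea of Balduzzi et al. (2017), developed for supervised learning: clamp the activation configuration, regard changes of configuration as the moves of an adversary, and measure regret on the resulting Taylor approximations. Such a guarantee is path-dependent. We remove the dependence by placing the comparator *on the kinks that the path explores*. There, all the Taylor approximations the adversary can choose essentially agree.

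Section 3 settles the questions of Brandfonbrener and Bruna. Theorem 3 shows that a rectifier net with three weights need not converge, and that its limsup can exceed their bound by any factor. Theorem 4 shows that the limsup can be infinite for other homogeneous approximators.

### 1.1. Comparison with related work

Nonlinear TD is a gradient method when the chain is reversible (Ollivier, 2018). Brandfonbrener & Bruna (2020) prove convergence when the tangent kernel is well conditioned relative to the irreversibility of the chain. They also bound the limsup under a bi-Hölder condition, which rectifier nets violate because they output zero on an unbounded set of weights.

Convergence results for neural TD and Q-learning use large width, lazy scaling or projection (Cai et al., 2019; Agazzi & Lu, 2019; Xu & Gu, 2020; Ke et al., 2024). Boundedness of unmodified Q-learning has been established for linear approximators under suitable exploration (Meyn, 2024; Liu et al., 2025; Mehta & Meyn, 2026). We know of no earlier bound, uniform in time, for unregularized TD on rectifier nets of arbitrary width and initialization.

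Several ingredients are borrowed. The regret identity is that of Zinkevich (2003), and Schapire & Warmuth (1996) analyzed linear TD adversarially. The conservation law for rectifiers appears in Du et al. (2018). Lemma 1 is a block version of the theorem on scaled projections of Stewart (1989) and Todd (1990). The induction in Lemma 2 is in the spirit of the perceptron cycling theorem (Block & Levin, 1970).

## 2. Stability of Neural TD Learning

As in Brandfonbrener & Bruna (2020), we study the expected dynamics in continuous time on a finite state space. Euclidean and operator norms are written $|\cdot|$.

### 2.1. Why is a uniform bound difficult?

The squared norm of the weights behaves like stored energy. It falls when the values are large and can rise when they are small. Neurons that cancel one another can hold any amount of energy without affecting the output. The danger is that the network releases this energy in ever larger bursts.

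A second difficulty is that large neurons learn faster than small ones. The ratios of their speeds are unbounded, so the analysis must not depend on them.

### 2.2. Temporal Difference Learning

Consider an irreducible aperiodic chain on $n$ states, with transition matrix $P$, stationary distribution $\mu$, expected rewards $R$ and discount $\gamma\in(0,1)$. The true values are $V^*=(I-\gamma P)^{-1}R$. Set $A=\operatorname{diag}(\mu)(I-\gamma P)$ and $\|v\|_\mu^2=\sum_s\mu_sv_s^2$. For an approximator $f(\theta)\in\mathbb R^n$, the **TD flow** is

$$\dot\theta=\nabla f(\theta)^\top e,\qquad e=\operatorname{diag}(\mu)\underbrace{(R+\gamma Pf-f)}_{\text{expected TD errors}}=A(V^*-f).\tag{1}$$

Brandfonbrener & Bruna (2020) prove:

**Theorem 1** (homogeneous approximators return). *If $f$ is homogeneous and $\|f(\theta)\|_\mu\le C|\theta|^\ell$, then the TD flow satisfies*
$$\liminf_{t\to\infty}\|f\|_\mu\le \frac{\|R\|_\mu}{1-\gamma}.$$

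### 2.3. Taylor Approximations and Restoring Errors

Let state $s$ have input $x_s\in\mathbb R^d$, the $s$-th row of an arbitrary matrix $X$. With $\rho(z)=\max(0,z)$, a network of width $k$ outputs

$$f=b\mathbf 1+\sum_{j=1}^k a_j\,\rho(Xw_j).$$

Hidden biases correspond to a constant input coordinate. The output bias $b$ may be omitted.

The **gates** of neuron $j$ form a diagonal matrix $D_j$. Its $s$-th entry is $1$ if $\langle x_s,w_j\rangle>0$, is $0$ if $\langle x_s,w_j\rangle<0$, and is any number in $[0,1]$ at a kink. Thus $D_jXw_j=\rho(Xw_j)$. A **trajectory** is a locally absolutely continuous path satisfying, almost everywhere,

$$\dot w_j=a_jX^\top D_je,\qquad \dot a_j=\langle\rho(Xw_j),e\rangle,\qquad \dot b=\langle\mathbf 1,e\rangle,\tag{2}$$

for measurable gates and a locally bounded measurable error signal $e$. This covers every convention for $\rho'(0)\in[0,1]$, as well as sliding along kinks. The **imbalance** $c_j=a_j^2-|w_j|^2$ is constant along trajectories.

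Following Balduzzi et al. (2017), the **Taylor approximation** at time $t$ is $T_t(\bar\theta)=f+\nabla f\cdot(\bar\theta-\theta)$, where the Jacobian uses the current gates. For any fixed comparator $\bar\theta$,

$$\frac{d}{dt}\,\frac12|\theta-\bar\theta|^2=\underbrace{\langle e,f\rangle}_{\text{network}}-\underbrace{\langle e,T_t(\bar\theta)\rangle}_{\text{Taylor comparator}}.\tag{3}$$

The identity also holds for any subset of the weights, with the Taylor approximation taken in that subset. We use only one property of the error signal.

**Definition 1.** *Let $\kappa\in(0,1]$ and $\beta\ge0$. The signal $e$ is **$(\kappa,\beta)$-restoring** for $f$ if, almost everywhere,*
$$\langle e,f\rangle\le|e|\,(\beta-\kappa|f|).$$

The triangle inequality gives a **shift rule**: if $e$ is $(\kappa,\beta)$-restoring for $f$ and $|f-f'|\le\beta'$, then $e$ is $(\kappa,\beta+2\beta')$-restoring for $f'$.

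TD errors are restoring. Jensen's inequality gives $\|Pv\|_\mu\le\|v\|_\mu$, so $\langle v,Av\rangle\ge(1-\gamma)\mu_{\min}|v|^2$. Also $|A|\le2$. The signal in (1) is therefore $(\kappa,0)$-restoring for $f-V^*$ with $\kappa=(1-\gamma)\mu_{\min}/2$. By the shift rule it is $(\kappa,2|V^*|)$-restoring for $f$.

**Theorem 2** (one hidden layer does not diverge).

- **Adversarial guarantee:** *For all $X,k,\kappa$ and $\beta\ge1$ there is a finite $B$ with the following property. If $e$ is $(\kappa,\beta)$-restoring for $f$ along a trajectory with $|f(0)|\le\beta$ and $\max_j|c_j|\le\beta$, then $|f(t)|\le B$ at all times.*
- **TD guarantee:** *For every chain as above, and all inputs, widths and initial weights, every trajectory of the TD flow extends to all $t\ge0$ and satisfies $\sup_t|f(t)|<\infty$.*

See sections A1–A3 for the proof.

**Implications of the theorem.** The bound does not depend on the size of the initial weights, only on the initial output and the imbalance. Stored energy therefore cannot be converted into an arbitrarily large burst.

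The adversarial guarantee allows the chain to change during training. For example, it covers the expected dynamics of SARSA, with one input per state-action pair, under any changes of policy that keep the stationary probabilities bounded below. The inputs can also be the features of any frozen deep network.

## 3. Oscillation in Rectifier Networks

Theorem 2 asserts neither convergence nor the constant of Theorem 1. This section shows that both can fail.

### 3.1. A Single Rectifier Need Not Converge

**Theorem 3** (exponentially large oscillations). *Let $\gamma\in[0.95,1)$ and let $n$ be even and sufficiently large. There are an irreducible aperiodic chain on $n$ states, rewards in $\{-1,0,1\}$ and inputs in $\mathbb R^2$ with the following property. For the network $f=a\rho(Xw)$, every TD trajectory from a certain nonempty open set of initial weights satisfies*
$$\liminf_{t\to\infty}\|f\|_\mu\le1.1^{-n}\qquad\text{and}\qquad\limsup_{t\to\infty}\|f\|_\mu\ge1.1^{n}.$$

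See section A4 for the proof. For comparison, the true values and the bound in Theorem 1 are at most $1/(1-\gamma)$.

The states form a ladder whose rungs become active one after another as $w$ rotates. The newest rung bootstraps from an older rung with a larger value. Its positive TD error rotates $w$ further, which activates the next rung. Two rewarded states recharge and reset the mechanism. Because the set of initial weights is open, it has positive probability under Gaussian initialization.

### 3.2. Homogeneity Does Not Prevent Divergence

**Theorem 4** (unbounded homogeneous TD). *For every $\gamma\in(0,1)$ there are an irreducible aperiodic chain on three states, rewards, and a map $f:\mathbb R^2\to\mathbb R^3$ that is homogeneous of degree two and smooth away from the origin, such that some TD trajectory has $\limsup_{t\to\infty}\|f\|_\mu=\infty$.*

See section A5 for the proof. The map satisfies the hypotheses of Theorem 1, so Theorem 2 cannot be deduced from homogeneity.

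## 4. Discussion

The liminf in Theorem 1 cannot be replaced by a limsup or a limit, even for one rectifier. For general homogeneous approximators, no finite bound holds. For rectifier nets with one hidden layer a finite bound does hold, because there are finitely many activation configurations and their Taylor approximations agree on the kinks that separate them.

The positive result is limited to one trained hidden layer, a scalar output and the expected dynamics. Three questions remain:

1. Are the values bounded when several hidden layers are trained together?
2. Does Theorem 2 extend to sampled updates with decreasing step sizes?
3. What is the best constant? Theorem 3 shows that it can be exponential in $n$, and our upper bound is far larger.

# APPENDIX

## A1. Background on projections

Two seminorms with the same kernel on a finite-dimensional space are equivalent. In particular, a vector that solves a homogeneous linear system up to error $\beta$ lies within $C\beta$ of an exact solution, where $C$ depends only on the system. We use this fact repeatedly. Once $X$ and $k$ are fixed, only finitely many systems occur.

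A **speed matrix** is a symmetric block-diagonal matrix $M=\operatorname{diag}(M_1,\dots,M_k)$ on $(\mathbb R^d)^k$ with $m_jI\preceq M_j\preceq3m_jI$ for some numbers $m_j>0$. Write $\|z\|_M^2=\langle z,M^{-1}z\rangle$.

**Lemma 1.** *For each subspace $\mathcal N$ there is a constant $C$ such that, for every speed matrix $M$, the condition $M^{-1}\delta\perp\mathcal N$ implies $|\delta|\le C\operatorname{dist}(\delta,\mathcal N)$.*

*Proof.* There are finitely many orderings of the blocks, so assume $m_1\le\dots\le m_k$. Let $\mathcal N_j$ consist of the elements of $\mathcal N$ whose first $j-1$ blocks vanish, and let $z\in\mathcal N_j$ be nearest to $\delta$ in the Euclidean norm. By orthogonality, $\|\delta\|_M^2\le\|\delta-z\|_M^2$. Cancelling the first $j-1$ blocks gives $|\delta_j|^2/(3m_j)\le|\delta-z|^2/m_j$. Hence

$$|\delta_j|\le\sqrt3\operatorname{dist}(\delta,\mathcal N_j)\le C\Big(\operatorname{dist}(\delta,\mathcal N)+\sum_{i<j}|\delta_i|\Big).$$

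Induct on $j$. □

## A2. Neurons with constant speeds

In this section, constants $C$ depend only on $X,k,\kappa$. Fix signs $\sigma_j=\pm1$ and set

$$F(u)=\sum_j\sigma_j\rho(Xu_j),\qquad J_tz=\sum_j\sigma_jD_j(t)Xz_j.$$

Gate $i=(j,s)$ has preactivation $p_i(u)=\langle x_s,u_j\rangle$ and value $g_i=(D_j)_{ss}\in[0,1]$. A **gated path with tolerance $\beta>0$** is an absolutely continuous solution, on a compact interval, of

$$\dot u=MJ_t^\top e,$$

where $M$ is a constant speed matrix, $g_i=1$ when $p_i>\beta$, and $g_i=0$ when $p_i<-\beta$. The gates are otherwise adversarial. Note that

$$|J_tu-F(u)|\le k\sqrt n\,\beta.\tag{4}$$

A gate is **clamped** on an interval if $p_i\ge0$ and $g_i=1$ almost everywhere on it, or if $p_i\le0$ and $g_i=0$ almost everywhere on it. Otherwise it is **free**. Clamped gates remain clamped on subintervals. A gate with $|p_i|>\beta$ throughout the interior of an interval is clamped there.

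Given an interval, let $J_\circ$ be obtained from $J_t$ by setting the free gates to zero. It does not depend on time. Let $\mathcal Z$ be the subspace where all free preactivations vanish, and let $\mathcal N=\mathcal Z\cap\ker J_\circ$. Along the path,

$$J_tz=J_\circ z\quad\text{for }z\in\mathcal Z,\qquad\quad |F(u)-J_\circ u|\le\sum_{i\text{ free}}|p_i(u)|.\tag{5}$$

The first identity says that all the Taylor approximations agree on $\mathcal Z$.

**Lemma 2** (weights move only if outputs move). *Suppose a gated path with tolerance $\beta$ has $|F(u(t))-F(u(t'))|\le\beta$ for all $t,t'$. Then $|u(t)-u(t')|\le C\beta$ for all $t,t'$.*

*Proof.* Induct on the number of free gates. We first show that $|p_i|\le C\beta$ throughout for every free gate $i$, which is vacuous in the base case.

The set of times with $|p_i|\le\beta$ is closed and nonempty. Between any other time and the nearest point of this set, gate $i$ is clamped. The inductive hypothesis bounds the displacement on that subinterval by $C\beta$, proving the claim.

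Now let $\delta=u(t)-u(t')$. Its free preactivations are $O(\beta)$, and $J_\circ\delta=O(\beta)$ by (5). Thus $\operatorname{dist}(\delta,\mathcal N)\le C\beta$. For $z\in\mathcal N$ we have $\langle z,M^{-1}\dot u\rangle=\langle J_tz,e\rangle=0$, so $M^{-1}\delta\perp\mathcal N$. Apply Lemma 1. □

**Lemma 3** (bounded amplification). *Consider a gated path with tolerance $\beta$ on $[t_0,t_1]$. Let $v=y+F(u)$, where $y\in\mathbb R^n$ is any constant. If $e$ is $(\kappa,\beta)$-restoring for $v$ and $|v(t_0)|\le\beta$, then throughout the interval*
$$|v(t)|+|u(t)-u(t_0)|\le C\beta.$$

*Proof.* Induct on the number of neurons and, for a fixed number of neurons, on the number of free gates. The case of no neurons is trivial. The hypotheses persist when $\beta$ is increased or $t_1$ is decreased. By Lemma 2, it therefore suffices to bound $|v(t_1)|$.

*Step 1: bursts start near every free kink.* Suppose $|v(t)|\le\beta'$ at some time $t$, where $\beta'\ge\beta$. We claim that

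$$|v(t_1)|\le C\beta'\qquad\text{or}\qquad |p_i(u(t))|\le C\beta'\ \text{ for all free }i.\tag{6}$$

Take a free gate with $|p_i(u(t))|>\beta$. Let $t'$ be the first later time with $|p_i|\le\beta$, or $t_1$ if there is none. The gate is clamped on $[t,t']$, so the inductive hypothesis applies there with parameter $\beta'$. If there is no such time, it gives the first alternative. Otherwise it gives $|p_i(u(t))|\le\beta+C\beta'$.

We apply (6) twice, each time with $\beta'\le C\beta$. The first alternative would finish the proof, so we assume the second.

*Step 2: the comparator.* By (6) at $t_0$, there is $z^0\in\mathcal Z$ within $C\beta$ of $u(t_0)$. By (5), $|y+J_\circ z^0|\le C_1\beta$. Put

$$\beta'=(1+C_1+k\sqrt n)\,\beta/\kappa.$$

Assume $|v(t_1)|>\beta'$, and let $t_*$ be the last time with $|v|\le\beta'$. By (6) at $t_*$ and (5), the free preactivations of $u(t_*)-z^0$ and its image under $J_\circ$ are $O(\beta)$. So there is $z\in z^0+\mathcal N$ with $|u(t_*)-z|\le C\beta$. Whatever gates the adversary chooses,

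$$|y+J_tz|=|y+J_\circ z^0|\le C_1\beta.$$

*Step 3: regret confines the slowest neuron.* On $[t_*,t_1]$, the restoring property and (4) give

$$\frac{d}{dt}\frac12\|u-z\|_M^2=\langle e,y+J_tu\rangle-\langle e,y+J_tz\rangle\le\kappa|e|\,(\beta'-|v|)\le0.$$

Let neuron $1$ have the smallest $m_j$. Then

$$\frac{|u_1(t)-z_1|^2}{3m_1}\le\|u(t_*)-z\|_M^2\le\frac{|u(t_*)-z|^2}{m_1}.$$

Hence $|u_1(t)-z_1|\le C\beta$ on $[t_*,t_1]$.

*Step 4: remove that neuron.* Replace its output by the constant $\sigma_1\rho(Xz_1)$, absorbed into $y$. This changes $v$ by at most $C\beta$ on $[t_*,t_1]$. By the shift rule, the remaining neurons satisfy the hypotheses of the lemma there with parameter $C\beta$. Induction gives $|v(t_1)|\le C\beta$. □

## A3. Proof of Theorem 2

Put $u_j=|a_j|w_j$ and $\sigma_j=\operatorname{sign}(a_j)$, so that $f=b\mathbf 1+\sum_j\sigma_j\rho(Xu_j)$. If there is no output bias, read $b=\bar b=0$ below. While $a_j\ne0$, equation (2) gives

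$$\dot u_j=\sigma_jM_j(t)X^\top D_je,\qquad M_j(t)=a_j^2I+w_jw_j^\top.$$

Since $|u_j|^2=a_j^2(a_j^2-c_j)$,

$$a_j^2=\tfrac12\Big(c_j+\sqrt{c_j^2+4|u_j|^2}\Big).\tag{7}$$

Thus $a_j^2$ and $|w_j|^2$ are $1$-Lipschitz functions of $u_j$. Finally, $\nu_j=a_j^2+|w_j|^2$ satisfies

$$|\dot\nu_j|\le2|X|\,|e|\,\nu_j.\tag{8}$$

We first bound the output in terms of $\int|e|$, and then bound $\int|e|$ over an excursion.

**Lemma 4.** *There are $\eta\in(0,1]$ and $C_0\ge1$, depending only on $X,k,\kappa$, with the following property. Suppose $\beta\ge\max(1,|f(t_0)|,\max_j|c_j|)$, the signal is $(\kappa,\beta)$-restoring for $f$, and $\int_{t_0}^{t_1}|e|\le\eta$. Then $|f(t)|+|u(t)-u(t_0)|\le C_0\beta$ on $[t_0,t_1]$.*

*Proof.* By (8), for small $\eta$ each $\nu_j$ stays within a factor of two of $\nu_j(t_0)$. Neurons with $\nu_j(t_0)\le6\beta$ then have $|u_j|\le6\beta$ throughout. The bias changes $f$ by at most $n\eta\le n\beta$.

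The remaining neurons have $\nu_j\ge3\beta\ge3|c_j|$. For these, $|w_j|^2/a_j^2\in[\frac12,2]$, the signs are constant, and the blocks $M_j(t_0)$ form a speed matrix. Write $w_jw_j^\top=|w_j|^2\hat u_j\hat u_j^\top$ with $\hat u_j=u_j/|u_j|$. We have $|w_j|^2\le\sqrt2|u_j|$ and $|\hat u_j(t)-\hat u_j(t_0)|\le2|u_j(t)-u_j(t_0)|/|u_j(t_0)|$. Together with (7), these give

$$|M_j(t)-M_j(t_0)|\le8\,|u_j(t)-u_j(t_0)|.$$

Let $\Delta$ be the maximum of $|u_j(t)-u_j(t_0)|$ over these neurons and the interval. Define

$$\tilde u_j(t)=u_j(t_0)+\int_{t_0}^t\sigma_jM_j(t_0)X^\top D_je.$$

Then $|\tilde u_j-u_j|\le8|X|\eta\Delta$. So $\tilde u$ is a gated path with tolerance $C(\beta+\eta\Delta)$, and $b(t_0)\mathbf 1+F(\tilde u)$ is within $C(\beta+\eta\Delta)$ of $f$. The shift rule and Lemma 3 give $\Delta\le C(\beta+\eta\Delta)$, with $C$ independent of $\eta$. Take $\eta\le1/(2C)$. Then $\Delta\le2C\beta$, and the bound on $f$ follows. □

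*Proof of the theorem.* Put $\lambda=(\beta+2)/\kappa$. Given $t_1$ with $|f(t_1)|>\lambda$, let $t_0$ be the last earlier time with $|f|\le\lambda$. Apply Lemma 4 repeatedly, with parameters $\lambda,C_0\lambda,C_0^2\lambda,\dots$. This yields a nondecreasing function $\Gamma$, depending only on $X,k,\kappa,\beta$, such that

$$\int_{t_0}^t|e|\le S\quad\Longrightarrow\quad|f(t)|+|u(t)-u(t_0)|\le\Gamma(S).\tag{9}$$

It remains to bound $\int_{t_0}^{t_1}|e|$.

*Near and far kinks.* Let $\Phi(L)>L$ be a function, specified below, that depends only on $X,k,\kappa,\beta$. Set $L_0=\lambda$ and $L_{i+1}=\Phi(L_i)$. Among the intervals $(L_i,L_{i+1}]$ with $0\le i\le nk$, one contains none of the $nk$ numbers $|\langle x_s,u_j(t_0)\rangle|$. Call it $(L,\Phi(L)]$.

A gate is *near* if its number is at most $L$, and *far* otherwise. Let $\mathcal L$ be the set of neurons with a far gate. For these, put $\bar a_j=a_j(t_0)$. By (7),

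$$\bar a_j^2\ge\Phi(L)/|X|-\beta.\tag{10}$$

We require the right-hand side to be at least $1$. (If $X=0$, then $\mathcal L$ is empty.)

*The comparator.* Let $D_j^0$ be the gates at $t_0$, with value zero at kinks. Consider the homogeneous linear system in $\bar b$ and $(z_j)_{j\in\mathcal L}$:

$$\langle x_s,z_j\rangle=0\ \text{ for near gates},\qquad\bar b\mathbf 1+\sum_{j\in\mathcal L}\sigma_jD_j^0Xz_j=0.\tag{11}$$

The values $b(t_0),u_j(t_0)$ solve it up to error $CL$, because $|f(t_0)|\le L$ and neurons outside $\mathcal L$ contribute $O(L)$. Choose an exact solution within $CL$ of them, and set $\bar w_j=z_j/|\bar a_j|$.

For $j\notin\mathcal L$, let $\bar w_j$ be the projection of $w_j(t_0)$ onto $\ker X$. At time $t_0$, either $|a_j|\ge1$ and $|Xw_j|\le\sqrt nL$, or $|w_j|^2\le1+\beta\le L^2$. Thus $|w_j(t_0)-\bar w_j|\le CL$ for every neuron. The potential

$$\Psi=\frac12\sum_j|w_j-\bar w_j|^2+\frac12\sum_{j\in\mathcal L}(a_j-\bar a_j)^2+\frac12(b-\bar b)^2$$

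therefore has $\Psi(t_0)\le C_2L^2$, where $C_2$ does not depend on $\Phi$. By (3), $\dot\Psi=\langle e,f-T_t\rangle$, where the Taylor approximation is

$$T_t=\underbrace{\bar b\mathbf 1+\sum_{j\in\mathcal L}\bar a_jD_jX\bar w_j}_{\text{comparator with current gates}}-\underbrace{\sum_{j\in\mathcal L}(a_j-\bar a_j)D_jX(w_j-\bar w_j)}_{\text{remainder}}.$$

*The Taylor approximation is small.* Put $S=C_2L^2+1$ and $\Gamma=\Gamma(S)$. Consider times $t\in[t_0,t_1]$ with $\int_{t_0}^t|e|\le S$. If $\Phi(L)>|X|\Gamma$, then by (9) no far gate switches and no $a_j$ with $j\in\mathcal L$ changes sign. Near gates multiply zeros in $Xz_j$. The first term of $T_t$ thus vanishes by (11).

For the remainder, (7) and (9) give $|a_j-\bar a_j|\le\Gamma/|\bar a_j|$. If $\Phi(L)$ is large enough, they also give $|w_j|\le2|\bar a_j|$. From

$$|\bar a_j|(w_j-\bar w_j)=(u_j-z_j)-(|a_j|-|\bar a_j|)w_j$$

we obtain $|w_j-\bar w_j|\le(3\Gamma+CL)/|\bar a_j|$. Consequently

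$$|T_t|\le\sum_{j\in\mathcal L}\frac{|X|\,\Gamma\,(3\Gamma+CL)}{\bar a_j^2}.$$

The numerator does not depend on $\Phi$. By (10), we can fix $\Phi(L)$ so that the earlier requirements hold and $|T_t|\le1$.

*Conclusion.* At these times,

$$\dot\Psi\le|e|(\beta-\kappa\lambda+1)=-|e|.$$

Since $\Psi\ge0$ and $\Psi(t_0)<S$, the integral of $|e|$ cannot reach $S$ by time $t_1$. By (9), the adversarial guarantee holds with $B=\max\{\lambda,\Gamma(C_2L_{nk}^2+1)\}$.

TD errors are restoring by section 2.3. TD trajectories exist locally because (2) is then an upper semicontinuous differential inclusion with compact convex values. Bounded $f$ implies bounded $e$, so (2) and (8) exclude blow-up in finite time. □

## A4. Proof of Theorem 3

Write $n=2N+6$ and $q=5/4$. In this section $c,C>0$ are absolute constants and $N$ is large.

**The chain.** The states are visited cyclically in the order

$$N,\ N-1,\ \dots,\ -N,\ o_1,\ \oplus,\ o_2,\ \ominus,\ o_3.$$

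All transitions are deterministic, except that $o_3$ repeats with probability $\frac12$. The chain is irreducible and aperiodic, and $\mu_s=1/(n+1)$ for $s\ne o_3$. The reward is $+1$ at $\oplus$, $-1$ at $\ominus$ and zero elsewhere. For a small $\varepsilon>0$, the inputs are

$$x_i=q^i(1/\varepsilon,-i),\qquad x_\oplus=(0,1),\qquad x_\ominus=(2/(N\varepsilon),0),\qquad x_{o_1}=x_{o_2}=x_{o_3}=0.$$

**The dynamics.** For $a,w_2>0$, set $\alpha=w_1/(\varepsilon w_2)$, $r=aw_2$ and $y=a^2$. Then $f_s=rh_s(\alpha)$, where

$$h_i=q^i\rho(\alpha-i),\qquad h_\oplus=1,\qquad h_\ominus=2\rho(\alpha)/N.$$

Let $\delta=R+\gamma Pf-f$, let $g_s$ be the gates, and let $h_s'$ be the slope of $h_s$ computed with gate $g_s$. Put $E=\sum_s\delta_sh_s$ and $G=\sum_s\delta_sh_s'$. After rescaling time by $n+1$, equation (2) reads $\dot a=w_2E$, $\dot w_1=aG/\varepsilon$ and $\dot w_2=a(E-\alpha G)$. Hence

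$$\dot y=2rE,\qquad\dot\alpha=\frac a{w_2}\big[(\varepsilon^{-2}+\alpha^2)G-\alpha E\big].\tag{12}$$

With the convention $h_{-N-1}=0$,

$$E=1-h_\ominus-rS,\qquad S=1+h_\ominus^2+\sum_ih_i(h_i-\gamma h_{i-1}),$$

$$G=rQ-\frac2Ng_\ominus,\qquad Q=\sum_ig_iq^i(\gamma h_{i-1}-h_i)-\frac{4\rho(\alpha)}{N^2}.$$

On $[-1,N+4]$ we have $0\le S\le Cq^{2\alpha}$. The lower bound follows from Cauchy–Schwarz.

To estimate $Q$, write $\alpha=i+\tau$ with $\tau>0$, where $i$ is the highest active rung. Away from kinks, a ladder extending down to $-\infty$ would contribute

$$q^{2i}\sum_{j\ge0}q^{-2j}\Big[\frac\gamma q(\tau+j+1)-(\tau+j)\Big]=\frac{25}9q^{2i}\Big[\frac\gamma q-\Big(1-\frac\gamma q\Big)\Big(\tau+\frac{16}9\Big)\Big].$$

Since $\gamma/q\in[0.76,0.8)$, the last bracket exceeds $0.09$ for $\tau\le1$ and is below $-0.15$ for $\tau\ge3$. Truncating the ladder changes the sum by $O(Nq^{-2N})$, and the final term of $Q$ is $O(1/N)$. At a kink, $Q$ lies between its one-sided limits. Therefore

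$$Q\ge cq^{2\alpha}\text{ on }[-1,N+1],\qquad Q\le Cq^{2\alpha}\text{ on }[-1,N+4],\qquad Q<0\text{ on }[N+3,N+4].\tag{13}$$

**Two timescales.** Work in the box $\alpha\in[-1,N+4]$, $y\in[q^{-3N}/8,1]$. With $c_*$ the conserved imbalance, $w_2^2=(y-c_*)/(1+\varepsilon^2\alpha^2)$. Take $\varepsilon$ and $|c_*|$ small enough, in terms of $N$, that the following hold in the box.

- P1. Both $r/y$ and $a/w_2$ lie in $[\frac12,2]$.
- P2. On a time interval where $G\ge q^{-4N}$, the coordinate $\alpha$ increases. On one where $G\le-q^{-4N}$, it decreases. Such an interval has length $O_N(\varepsilon^2)$, and $y$ changes on it by a factor less than two.

P2 follows from (12), since $E$ is bounded on the box independently of $\varepsilon$. By (13), $G\ge q^{-4N}$ for $\alpha<0$ and $G\le-2/N$ for $\alpha\ge N+3$. So $\alpha$ cannot leave $[0,N+3]$.

Choose an absolute $c_0\in(0,1)$ so that $G\le-1/N$ whenever $0<\alpha\le1$ and $y\le c_0/N$. The initial weights are those with $a,w_2>0$, small $|c_*|$, and

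$$0<\alpha<1,\qquad q^{-3N}/8<y<c_0/N.\tag{14}$$

They form a nonempty open set. Define $K$ by $q^{2K}=N^{1/4}$. Every trajectory from this set passes through four phases, all within the box.

1. *Charge.* While $\alpha\le K$ and $y\le2N^{-1/2}$, we have $E\ge1-2K/N-CN^{-1/4}\ge\frac12$, so $y$ grows exponentially. Once $y\ge N^{-1/2}$, we have $G\ge1/N$. By P2, $\alpha$ reaches $K$ before $y$ reaches $2N^{-1/2}$. It cannot reach $1$ while $y\le c_0/N$. On arrival, therefore, $y\in[c_0/N,2N^{-1/2}]$.

2. *Burst.* For $\alpha\in[K,N]$ and $y\ge c_0/(2N)$, we have $G\ge cN^{-3/4}-2/N\ge1/N$. By P2, $\alpha$ reaches $N$ with $y\in[c_0/(2N),4N^{-1/2}]$. Rung $N-1$ then has value $rq^{N-1}$, so
$$\|f\|_\mu\ge c\,q^NN^{-3/2}\ge1.1^n.$$

3. *Discharge.* While $\alpha\ge2N/3$, we have $E\le-\frac13$, so $y$ decays exponentially. Once $y\le q^{-3N}$, we have $G\le-1/N$. So $\alpha$ reaches $2N/3$ before $y$ reaches $q^{-3N}/2$. While $y\ge q^{-2N}$, we have $G\ge1/N$ on $[N-1,N]$, so $\alpha$ cannot descend to $N-1$. On arrival, $y\in[q^{-3N}/2,q^{-2N}]$.

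4. *Reset.* For $0<\alpha\le2N/3$ and $y\le2q^{-2N}$, we have $G\le-1/N$. So $\alpha$ falls to $\frac12$ with $y\in[q^{-3N}/4,2q^{-2N}]$. At that moment
$$\|f\|_\mu\le Cq^{-2N}\le1.1^{-n}.$$

The trajectory now satisfies (14) again, so the cycle repeats indefinitely. Each cycle changes $y$ by a fixed factor, and $|\dot y|/y$ is bounded in the box. The duration of a cycle is therefore bounded below, and both estimates recur at arbitrarily large times. □

## A5. Proof of Theorem 4

We prescribe the values along a curve and then construct an approximator that follows it.

**The values.** Use the chain of Tsitsiklis & Van Roy (1997): $P=(I+\Pi)/2$, where $\Pi$ cyclically permutes three states. Identify $\mathbf 1^\perp$ isometrically with $\mathbb C$ so that $A$ acts as multiplication by a number $\zeta$ with $\operatorname{Re}\zeta>0>\operatorname{Im}\zeta$. Choose the rewards so that $V^*=1\in\mathbb C$.

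Let $\psi\ge0$ be a smooth bump supported in $[1,2]$ with maximum $1$. Set

$$\varphi(\tau)=-\log2+\sum_{j\ge1}j\,\psi(4^{-j}\tau),\qquad V(\tau)=1+\exp(\varphi(\tau)+i\tau).$$

We work on $\tau\ge\tau_0$ with $\tau_0$ large. Then $\limsup|V|=\infty$, $\exp\varphi\le\tau$ and $\varphi'\to0$. With $e=\zeta(1-V)$, define

$$U=\langle e,V'\rangle=\exp(2\varphi)\big(|\operatorname{Im}\zeta|-\varphi'\operatorname{Re}\zeta\big),\qquad W=\langle e,V\rangle.$$

For constants depending on $\gamma$, we have $c\le U\le C\tau^2$ and $|W|\le C\tau^2$.

Consider the arcs, one per period, on which $-\operatorname{Re}(\zeta\exp(i\tau))\ge\frac34|\zeta|$. Call an arc *charging* if $\varphi=-\log2$ throughout it. On charging arcs, $|\zeta|/8\le W\le C$ and $U\le C$. For large $\tau$ there are at least $c\tau$ charging arcs before $\tau$.

**The weights.** Choose a smooth function $\chi$ with values in $[0,1]$, supported on the charging arcs. On the arc starting at $\tau$, let it equal $1$ except on two end pieces of length $\tau^{-3}$, where it is a rescaled copy of a fixed smooth step. Set

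$$\xi=(1-\chi)\tau^{-12}+\chi(1-\tau^{-6})\frac U{4W^2},$$

with the second term zero off the arcs. Both $\xi$ and

$$U-4\xi W^2=(1-\chi)(U-4\tau^{-12}W^2)+\chi\tau^{-6}U$$

are at least $c\tau^{-12}$. Define $r,\alpha,t$, with initial values $1,0,0$ at $\tau_0$, by

$$(\log r)'=4\xi W,\qquad\alpha'=\sqrt{\xi(U-4\xi W^2)},\qquad t'=\xi r.$$

The first term of $\xi$ contributes an integrable amount to $(\log r)'$. The second adds at least $c$ to $\log r$ on each charging arc. Hence $r\ge\exp(c\tau)$ eventually, and $t\to\infty$.

Moreover, $\alpha'\le C\tau^{-3}$ off the end pieces and $\alpha'\le C$ on them. For large $\tau_0$, the angle $\alpha$ therefore increases to a limit $\alpha_\infty<1$.

**The approximator.** Define $h(\alpha(\tau))=V(\tau)/r(\tau)$. The functions $V$, $(\log r)'$ and $1/\alpha'$, and each of their derivatives, grow at most polynomially in $\tau$. Since $r$ grows exponentially, $h$ and all its derivatives in $\alpha$ tend to zero at $\alpha_\infty$. So $h$ extends to a smooth function on the circle. Put

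$$f(\theta)=|\theta|^2h(\arg\theta).$$

In the coordinates $r=|\theta|^2$ and $\alpha=\arg\theta$, the TD flow is $\dot r=4\langle e,f\rangle$ and $\dot\alpha=\langle e,dh/d\alpha\rangle$. Along the constructed path, $f=V$ and

$$\frac{dr}{dt}=4W,\qquad\Big\langle e,\frac{dh}{d\alpha}\Big\rangle=\frac{U-4\xi W^2}{r\alpha'}=\frac{\alpha'}{\xi r}=\frac{d\alpha}{dt}.$$

The path is thus a TD trajectory, and its values are unbounded. □
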